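# Detecting Cycles in Periodic Graphs of Fixed Dimension in Almost-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A digraph with m edges is given, with a rational d-vector on each edge. We wish to find a closed walk of total weight zero, which for integral weights means a cycle in the associated periodic graph. For fixed d, Cohen and Megiddo solved this problem with about n³ + m arithmetic operations, up to logarithmic factors, where n is the number of vertices. We give a Las Vegas algorithm whose expected number of arithmetic operations is $m^{1+o(1)}2^{O(\sqrt{d\log m\log\log m})}$ for $d\le \log m/\log\log m$, whatever the magnitude of the weights. This is $m^{1+o(1)}$ for every fixed d, and more generally for $d=o(\log m/\log\log m)$. The algorithm is a strongly polynomial reduction to shortest paths with scalar weights, for which it uses the algorithm of Hair, Li, Li and Zhang. Separately, for fixed d and $m=n^{O(1)}$, we lower the deterministic parallel time of the decision problem from $O(\log^{2d}n)$ to $O(\log^{d+1}n)$, with a factor $n^{\varepsilon}$ more processors.

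## 1. Introduction

We study the following problem.

**Problem 1.1** The input is a digraph G = (V,E), with n vertices and m edges, and a vector $c_e\in\mathbb Q^d$ for each edge e. Find a *zero-cycle*, that is, a nonempty closed walk whose vectors sum to 0, or conclude that there is none. The walk is reported by the number of times it uses each edge.

With integral vectors, G describes an infinite *periodic graph* on $\mathbb Z^d\times V$, in which an edge e = (u,v) joins (z,u) to $(z+c_e,v)$ for every z. That graph has a cycle exactly when G has a zero-cycle [11].

The problem goes back to the work of Karp, Miller and Winograd on uniform recurrences [14]. They, and later Kosaraju and Sullivan [15], solved it by linear programming. Cohen and Megiddo [6] gave strongly polynomial algorithms for fixed d. For m = O(n²) their bounds are $O(n^3\log^{2(d-2)}n+nm\log^{2(d-1)}n)$ sequential time, and $O(\log^{2d}n)$ parallel time on O(n³) processors. Their method is parametric search [18, 19] on a parallel all-pairs shortest path algorithm. See also [1, 21].

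Three later developments bear on the problem.

- Parallel all-pairs algorithms now exist with $\tilde O(nm)$ work [13, 22]. Parametric search on them still costs at least that work. Even for the minimum ratio cycle, which has a single parameter, [12] reports $\tilde O(m^{3/4}n^{3/2})$ [4] as the best strongly polynomial bound.
- A strongly polynomial algorithm for general linear programming was announced by OpenAI in 2026 and improved in [17]. It covers all d, but the exponent in [17] is 50.
- Shortest paths with real scalar weights can be found in $m^{1+o(1)}$ time [9].

We know of no earlier bound for general fixed d that is independent of the weights and of the form $O(m^{2-\delta})$ with δ > 0. Our results are as follows. Time always counts arithmetic operations and comparisons at unit cost.

**Theorem 1.2** *For $1\le d\le\log m/\log\log m$, Problem 1.1 can be solved by a Las Vegas algorithm in expected time*

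$$m^{1+o(1)}\,2^{O(\sqrt{d\log m\log\log m})}.$$

*The o(1) term and the constant do not depend on d. The algorithm calls the scalar algorithm of [9] as a black box, and all numbers formed outside these calls have polynomial length.*

**Theorem 1.3** *Fix d and ε > 0, and suppose $m=n^{O(1)}$. The existence of a zero-cycle can be decided deterministically in $O(\log^{d+1}n)$ parallel time on $O((n^3+m)n^{\varepsilon})$ processors.*

Theorem 1.2 is the main result. Theorem 1.3 is a much simpler refinement of [6].

Several ingredients are borrowed. The recursion on the dimension is that of [6, 19, 21], and the decomposition of the graph is that of [6, 14]. We use random nets [5, 10], Meiser's point location [20], and Gusfield's way of counting parametric shortest paths [8]. Sampling vertices so that few others lie "between" a given pair is Fineman's betweenness reduction [7]. Section 7 uses weight scaling and the removal of small in-balls or out-balls, as in [3], together with region growing [16]. What is new is Proposition 4.1, a negative-cycle test for an unknown parameter vector which asks very few questions about that vector. Sections 6 and 7 contain the two constructions behind it.

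Section 2 gives definitions and Section 3 an overview. Section 4 derives the zero-cycle algorithm from Proposition 4.1. Section 5 contains geometric lemmas. Sections 6 and 7 treat parametric shortest paths and parametric negative cycles. Section 8 proves Theorem 1.3, and Section 9 lists some open questions.

## 2. Preliminaries

We assume that G has no isolated vertices, that m ≥ 16, and that $d\le\log m/\log\log m$. Logarithms are binary. Put

$$\ell=\lceil\log m\rceil,\qquad t=\left\lceil\sqrt{\frac{\log m}{d\log\log m}}\right\rceil,\qquad r=\lceil m^{1/t}\rceil .$$

These numbers stay fixed when we work on other graphs. The *size* of a graph is its number of vertices plus edges. In Sections 4–7 every graph has size at most $m\ell^{O(1)}$, every explicit list has length $m^{O(1)}$, and all hidden constants are absolute.

**Definition 2.1** The *value* of a walk or circulation is the sum of its edge vectors, with multiplicities. Let $\mathcal K$ be the cone of all λ for which the scalar weights $\lambda^Tc_e$ give no negative cycle. A *potential* for scalar weights w is a vector π whose *reduced weights* $w_{uv}+\pi_u-\pi_v$ are all nonnegative.

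**Remark 2.2** Any graph can be given maximum degree 3 and no loops. Replace each vertex v by a path of zero-weight edges. The path has one vertex for each entering edge, then v itself, then one vertex for each leaving edge. The size grows by a constant factor, and distances and weights of closed walks are preserved.

We use two published results.

**Theorem 2.3** ([9, Theorem 1.1]) *A Las Vegas algorithm computes single-source shortest paths in a digraph with m real-weighted edges in $m^{1+o(1)}$ time with high probability.*

It gives a *scalar routine* which, on a graph of size s, returns a negative simple cycle or a potential in expected time νs, where $\nu=m^{o(1)}$. The potential consists of the distances from an added source.

To obtain the cycle, say that a list of edges *passes* if one of O(ℓ) runs, each stopped at its time bound, yields a verified potential. If the whole list fails, binary search finds a prefix which passes while the next prefix fails. Dijkstra's algorithm then finds a negative cycle through the next edge. If there is none, we start again.

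**Theorem 2.4** ([5]) *A linear program with N constraints and k variables can be solved in expected time $k^{O(k)}N$. If it is infeasible, an infeasible subsystem of at most k + 1 constraints is found.*

The next definition describes computation with unknown parameters. A *form* is a linear function on $\mathbb R^k$, where k ≤ d + 1.

**Definition 2.5**

i. An *oracle* answers a *query* on a nonzero form a with "a > 0" or "a < 0". Let Ω be the open cone of points that satisfy all answers so far. The oracle may be adaptive, but it keeps Ω nonempty. We always begin by querying the k coordinates.

ii. A *known cone* is a cone given by an explicit list of inequalities a ≥ 0 which hold on Ω, including those for the coordinates. It is pointed, and its interior contains Ω.

iii. To *compare* forms a and b is to establish that a ≤ b or that b ≤ a on Ω. To *resolve* a function f is to find a form equal to f on Ω. To *certify* f is to find a form and a known cone on which the form equals f. Since Ω only shrinks, such facts remain true.

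iv. A *step of size s* is a computation which makes $\ell^{O(1)}$ queries and takes expected time $k^{O(k)}\ell^{O(1)}\nu s$ besides.

## 3. An overview

As in [6], the task reduces to finding a point of $\mathcal K$ in a given flat. We run a negative-cycle test at an unknown point of the flat. Each query about that point is answered by solving the problem on a hyperplane. If the test makes Q queries, the recursion has about $Q^d$ calls. So we need a test with almost-linear work and very few queries. It may be entirely sequential, because computing at a *numerical* point costs no queries.

The basic observation is that distances are concave in the parameters. Suppose the unknown point lies in a simplicial cone. By k + 1 numerical computations we can tell which distances are linear on that cone. Consequently, many distances can be resolved by treating only a few random ones individually.

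To treat one distance, we use the distances to and from about r random pivots. They leave only n/r vertices that could lie on a better path, and we recurse on those. The pivot distances are themselves built up in O(ℓ²) stages. The recursion has depth O(t) and branching $\ell^{O(1)}$, so $Q=\ell^{O(t)}$.

This handles graphs already known to have no negative cycle. For a general graph we keep a set of marked edges whose removal leaves no negative cycle. We halve this set using $\ell^{O(1)}$ shortest path computations.

## 4. Detecting zero-cycles

The following proposition is proved in Section 7.

**Proposition 4.1** *Suppose the edge weights of a graph of size s are forms. In $\ell^{O(t)}$ steps of size rs, we can either find a closed walk whose weight is negative throughout Ω, or conclude that no point of Ω gives a negative cycle.*

### 4.1. The oracle

**Problem 4.2** Given a vector-weighted graph, a flat $A\subseteq\mathbb R^d$ and a linear function φ, compute $\phi^*=\sup\{\phi(\lambda):\lambda\in A\cap\mathcal K\}$. If φ* is finite, find a point attaining it. If φ* < +∞, also find a set $\mathcal C$ of values of closed walks, with the walks, such that φ(λ) ≤ φ* for all λ ∈ A with $\lambda^Tc\ge0$ $(c\in\mathcal C)$. When φ* = −∞, this means that there is no such λ.

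**Proposition 4.3** *On a graph of size s, Problem 4.2 can be solved in expected time $\ell^{O(dt)}\nu rs$.*

*Proof:* Let k = dim A + 1, and identify A with the hyperplane $y_k=1$ of $\mathbb R^k$. The weights $\lambda^Tc_e$ become forms. We keep a set $\mathcal C$, initially empty, and the best objective value $\phi_0$ found in $A\cap\mathcal K$, initially −∞. Let

$$\Gamma=\{\lambda\in A:\ \lambda^Tc\ge0\ (c\in\mathcal C),\ \phi(\lambda)>\phi_0\}.$$

If Γ ever becomes empty, then $\phi^*=\phi_0$ and $\mathcal C$ is as required, so we stop.

Run the algorithm of Proposition 4.1. A queried form which is constant on A is answered by its sign. Any other form vanishes on a hyperplane A′ of A, and we solve Problem 4.2 on A′. If that problem is unbounded, so is ours. Otherwise we add its set to $\mathcal C$ and update $\phi_0$. Now Γ is convex and disjoint from A′. By Theorem 2.4 we find that Γ is empty, or find a point of Γ and answer with the sign at that point. Thus Γ ⊆ Ω at all times, and the answers are legitimate.

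If the algorithm returns a closed walk, adding its value to $\mathcal C$ makes Γ empty. Otherwise $\emptyset\ne\Gamma\subseteq\mathcal K$. We then maximize φ on A subject to the constraints of $\mathcal C$. The supremum exceeds $\phi_0$, so it is attained in Γ or is +∞ on Γ. In both cases it equals φ*.

Each call makes $Q=\ell^{O(t)}$ queries, and there is no recursion when dim A = 0. Hence there are at most $(Q+1)^d$ calls, and this also bounds $|\mathcal C|$. Since $d^{O(d)}\le\ell^{O(d)}$, the time bound follows. ∎

### 4.2. The algorithm

**Algorithm 4.4** [zero-cycle detection] Apply the following to each strongly connected component H that has an edge.

i. Construct an integral circulation x that is positive on every edge of H. To do so, fix an out-tree and an in-tree with a common root, and sum the closed walks from the root through each edge. Let c be the value of x. If c = 0, output x.

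ii. Solve Problem 4.2 on H with $A=\{\lambda:\lambda^Tc=1\}$ and φ = 0.

iii. If it is infeasible, write −c as a nonnegative combination of $\mathcal C$. Add the same combination of the closed walks to x, clear denominators, and output the result.

iv. Otherwise let λ be the point found. Compute a potential for the weights $\lambda^Tc_e$, and recurse on the subgraph of edges with reduced weight zero.

If nothing is ever output, there is no zero-cycle.

**Proposition 4.5** *Algorithm 4.4 is correct, and takes expected time $\ell^{O(dt)}\nu rm$.*

*Proof:* In step iii, no λ has $\lambda^Tc>0$ and $\lambda^Tc'\ge0$ for all $c'\in\mathcal C$. By Farkas' lemma, −c lies in the cone of $\mathcal C$. The combination can be found from an infeasible subsystem of at most d constraints. Any output is an integral circulation of value 0 with strongly connected support, and its Euler tour is a zero-cycle.

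In step iv, a zero-cycle has λ-weight 0, so it uses only edges of reduced weight zero. All cycles that remain have values orthogonal to λ, whereas $\lambda^Tc=1$. The span of the cycle values therefore loses a dimension, and the recursion has depth at most d. Components at the same depth are disjoint, and step i takes linear time by summing over subtrees. Now apply Proposition 4.3. ∎

By the choice of t, we have $\ell^{O(dt)}r=2^{O(\sqrt{d\log m\log\log m})}$. This is the time bound of Theorem 1.2. The lengths of the numbers are checked in Subsection 7.3.

## 5. Geometric lemmas

### 5.1. Circuits and nets

A *circuit* has forms as inputs, $m^{O(1)}$ wires and depth O(ℓ). Each gate takes the sum of two arguments or the minimum of any number. Thus each gate computes the minimum of finitely many forms, called its *pieces*.

By repeated squaring, all distances in a graph agree with the gates of one circuit, at every point that gives no negative cycle. Infinite distances do not depend on the point, and we leave them out of circuits and comparisons.

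**Proposition 5.1** *For any circuit, $\mathbb R^k$ can be partitioned into $2^{O(k\ell^2)}$ classes, on each of which every gate equals one fixed piece. Moreover, for gates $f_1,\dots,f_N$ there are only $2^{O(k\ell^2)}$ sets of the form $\{i:f_i(y)<\tau\}$, where $y\in\mathbb R^k$ and $\tau\le\infty$.*

*Proof:* Any N forms have at most $(2N+1)^k$ sign vectors. Suppose all gates of depth less than j are fixed forms on a class. Split the class by the signs of the pairwise differences of these forms. This gives $2^{O(k\ell)}$ subclasses, on which the gates of depth j are fixed forms. There are O(ℓ) depths. One further split fixes the order of all the gates, which proves the second claim. ∎

**Remark 5.2** Let $2^{O(k\ell^2)}$ subsets of a finite set I be given. A *q-net* is a sample which meets every one of these subsets that has more than |I|/q elements. By the union bound, $Cqk\ell^2$ independent uniform draws form a q-net, except with probability $2^{-\Omega(C\ell^2)}$.

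All our families of subsets range over all points y, so the oracle's adaptivity is harmless. We use nets only to conclude that certain computed sets are small. If such a set turns out too large, the whole algorithm is restarted. Only $m^{O(1)}$ samples are drawn in a run, so for a large constant C the expected number of restarts is O(1). From now on we assume that every sample is a net.

### 5.2. Frames

**Definition 5.3** A *frame* in a known cone P is a basis $p_1,\dots,p_k\in P$ of $\mathbb R^k$ whose coordinate forms $\beta_1,\dots,\beta_k$ are nonnegative on Ω. It generates a known cone S with Ω ⊆ S ⊆ P.

**Proposition 5.4** *If P has N inequalities, a frame in P can be found by solving k linear programs with O(N) constraints and computing k minima of at most N forms.*

*Proof:* We construct faces $P_j$ of P and linear maps $M_j$ with $M_j\Omega\subseteq P_j$. Start with $P_0=P$ and the identity map.

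If $P_{j-1}\ne\{0\}$, find a point $p_j\ne0$ on one of its extreme rays by linear programming. Among the defining forms a of P with $a(p_j)>0$, find one, say $a_j$, that minimizes $a(M_{j-1}y)/a(p_j)$ on Ω. Call this minimum $\beta_j(y)$. It is nonnegative on Ω. Put

$$M_jy=M_{j-1}y-\beta_j(y)p_j,\qquad P_j=P_{j-1}\cap\{a_j=0\}.$$

By minimality, $M_j\Omega\subseteq P_j$. Also $P_j$ is a proper face of $P_{j-1}$, so $P_j=\{0\}$ for some j ≤ k. Since Ω is open, $M_j=0$. Thus $y=\sum_{i\le j}\beta_i(y)p_i$ identically, which forces j = k. ∎

### 5.3. Resolving many functions

**Proposition 5.5** *Suppose $f_1,\dots,f_N$ agree on a known cone P with gates of one circuit. They can all be resolved in O(ℓ) rounds. Each round certifies $O(k^2\ell^2)$ of the functions, finds one frame, and evaluates all the functions at k + 1 points of P.*

*Proof:* Let I be the set of indices not yet resolved. Certify the functions in a random sample from I. Find a frame in the intersection of P with their cones, and let S be the cone it generates. Declare $f_i$ resolved if

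$$f_i(p_1+\dots+p_k)=f_i(p_1)+\dots+f_i(p_k).$$

This test holds exactly when $f_i$ is linear on S. Indeed, if it holds, a piece active at the sum agrees with $f_i$ at every $p_j$. By concavity it then agrees with $f_i$ on S. The resolving form is $\sum_jf_i(p_j)\beta_j$.

We show that |I| is halved. Let $a_{i,y}$ be the piece of $f_i$ assigned to the class of y in Proposition 5.1. For y, p ∈ P put

$$R(y,p)=\{i\in I:f_i(p)<a_{i,y}(p)\}.$$

This set is determined by the classes of y and p, and by the signs at p of the forms $a_{i,p}-a_{i,y}$. So there are $2^{O(k\ell^2)}$ such sets, and we may take the sample to be a 2k-net for them.

Fix y ∈ Ω after the frame is found. It is interior to S. Hence $f_i$ is linear on S if and only if $f_i=a_{i,y}$ on S, that is, if and only if i lies in none of the sets $R(y,p_j)$. The sampled functions are linear on S. So each of these k sets misses the sample and has at most |I|/2k elements. ∎

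**Corollary 5.6** *Each of the following takes one step of size N: making N given comparisons; sorting N forms; finding a frame in a cone with N inequalities.*

*Proof:* To find the signs of forms $a_i$, apply Proposition 5.5 to $\min(a_i,0)$, with P the orthant containing Ω. One query certifies one function. The frames involve only $\ell^{O(1)}$ inequalities, so their minima can be computed by direct queries. This proves the first claim. A minimum now takes O(ℓ) batches of comparisons, and sorting takes O(ℓ²) batches [2]. Proposition 5.4 gives the last claim. ∎

For an index set I, write $a_I=\sum_{i\in I}a_i$.

**Proposition 5.7** *Let $a_1,\dots,a_N$ be forms that are nonnegative on Ω, and let $m^{-O(1)}\le\delta\le1$. In one step of size N we can find a known cone with the following property. For any interior points y and y′, any index sets I and J, and any τ ∈ [0,1],*

$$a_I(y)\le\tau a_J(y)\quad\Longrightarrow\quad a_I(y')\le(\tau+\delta)a_J(y').$$

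*Proof:* Discard the zero forms and sort the rest, so that $0\le a_1\le\dots\le a_N$. Let $L=\lceil4N^2/\delta\rceil$. By simultaneous binary searches, confine each ratio $a_i/a_{i+1}$ to a subinterval of [0,1] of length 1/L. These inequalities define the cone. All the $a_i$ are positive in its interior.

We may assume I ≠ ∅. Let j be the largest index in I ∪ J, and scale y and y′ so that $a_j=1$ at both. For i ≤ j, the value $a_i$ is a product of at most N of the ratios. It therefore differs by at most N/L between y and y′. So $a_I$ and $a_J$ each differ by at most η = δ/4.

The hypothesis gives $a_J(y)\ge1$, whether j ∈ I or j ∈ J. Hence $a_J(y')\ge1/2$, and

$$a_I(y')\le\tau a_J(y')+2\eta\le(\tau+\delta)a_J(y').$$

∎

## 6. Algorithm for parametric shortest paths

**Theorem 6.1** *Suppose the edge weights of a graph of size s are forms that are nonnegative on Ω. The distances from a given vertex can be resolved in $\ell^{O(t)}$ steps of size rs.*

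In this section G is that graph, with degrees at most 3 by Remark 2.2, and n is its number of vertices. Sort the edge forms. Let P be the known cone which expresses their order and nonnegativity.

### 6.1. A hierarchy of blocks

**Proposition 6.2** *Let U be a set of at least two vertices. Without queries, in O(ℓ|U|) time, we can partition U into parts $U_0,\dots,U_3$ of size at most |U|/2 each, and find θ, which is an edge form or ∞, such that at every point of P:*

*i. a path in G[U] of weight less than θ has at most four edges joining different parts;*

*ii. if θ ≠ ∞, any two vertices of $X=U\setminus U_0$ are at distance at most nθ in G[U].*

*Proof:* Insert the edges of G[U] in sorted order. By binary search, find the first edge whose insertion creates a strongly connected component X with more than |U|/2 vertices. Let θ be its weight, and call the earlier edges *early*. If there is no such edge, put X = U and θ = ∞, and call all edges early. Let $U_0=U\setminus X$. Property ii is clear.

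The set X is a union of strongly connected components of the early edges, each of size at most |U|/2. Order these topologically. Let $U_1$ be the longest prefix with at most |U|/2 vertices, $U_2$ the next component, and $U_3$ the rest.

A path of weight less than θ uses only early edges. It cannot leave X and return, because X is a strongly connected component of a graph containing those edges. So it visits the parts in the order $U_0,U_1,U_2,U_3,U_0$, possibly skipping some. ∎

Apply the proposition recursively. This gives partitions of V into *blocks* at levels 0, …, q, where q = ⌈log n⌉. Level 0 is {V}, and level q consists of singletons. Write $\theta_U$ for the θ of block U. A singleton is its own only part and has θ = ∞.

**Definition 6.3**

i. A *table* D is given by a level and a *cap* $\Delta_U$ for each of its blocks. Its entries are $D(u,v)=\min(\operatorname{dist}_{G[U]}(u,v),\Delta_U)$ when u and v lie in the same block U, and ∞ otherwise.

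ii. At level i, the table $D_{i,j}$ has caps $2^j\theta_U$, for 0 ≤ j ≤ q. The table $D_i$ has infinite caps.

iii. A *line* is a row or a column of a table.

We treat rows only, since columns are obtained by reversing the edges. A line can be evaluated at a point of P by Dijkstra's algorithm.

**Remark 6.4** A resolved line is certified by O(n) inequalities. Let $\pi_v$ be the form that resolves D(u,v). Since Ω is open, $\pi_v$ is the weight of a path or is the cap. So $\pi_v\ge D(u,v)$ on P. The inequalities $\pi_v\le\Delta_U$ and $\pi_v\le\pi_z+w_{zv}$, for the vertices and edges of G[U], hold on Ω. Together with $\pi_u=0$, they imply $\pi_v\le D(u,v)$.

Choose a set of $r\ell^{O(1)}$ random vertices, called *pivots*. By Proposition 5.1, we may take it to be a kr-net for all sets

$$\{z: D(u,z)+D(z,v)<\tau\text{ at }y\},\tag{1}$$

as D, u, v, τ and y ∈ P vary. A table is *ready* if the rows and columns of all pivots have been resolved, and hence certified.

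A *unit* of work is either a step of size rn, or a recursive call of Theorem 6.1 on an induced subgraph with at most n/r vertices.

### 6.2. Using a ready table

**Proposition 6.5** *Any line of a ready table D can be resolved in $\ell^{O(1)}$ units.*

*Proof:* By Proposition 5.5, it suffices to certify one entry D(u,v), with u and v in a block U. Put $h_z=D(u,z)+D(z,v)$. For a pivot x, the function $h_x$ is already certified. By comparisons, find the least form b among $\Delta_U$ and the $h_x$. Possibly b = ∞.

Find a frame in the cone defined by P, the pivots' certificates, and the inequalities saying that b is least. Let S be the cone it generates. Evaluate row u and column v at the frame points, and put

$$Z=\{z\in U: h_z(p_j)<b(p_j)\text{ for some }j\}.$$

For each j, the vertices satisfying this inequality form a set of type (1) that contains no pivot. Hence |Z| ≤ k·n/(kr) = n/r.

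We claim that on S,

$$D(u,v)=\min\big(b,\ \operatorname{dist}_{G[Z]}(u,v)\big),\tag{2}$$

where the distance is ∞ unless u, v ∈ Z. The capped distance satisfies the triangle inequality, so D(u,v) ≤ b. It is also at most the distance in G[Z].

Conversely, suppose D(u,v) < b at some y ∈ S. Then D(u,v) is below the cap, so at y it is the weight of a path in G[U]. Every vertex z of this path has $h_z(y)<b(y)$. The function $h_z$ is concave and positively homogeneous, so $h_z(y)\ge\sum_j\beta_j(y)h_z(p_j)$. It follows that $h_z(p_j)<b(p_j)$ for some j. Thus the path lies in G[Z], which proves (2).

If u, v ∈ Z, one recursive call resolves the distances from u in G[Z], and Remark 6.4 certifies them. One more comparison certifies (2). ∎

Products of vectors and matrices below are (min,+) products.

**Proposition 6.6** *Let D be ready, and let π be a vector whose entries are forms or ∞. The vector πD can be resolved in $\ell^{O(1)}$ units.*

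*Proof:* Apply Proposition 5.5 to the entries of πD. To certify entry v, resolve column v by Proposition 6.5 and certify it by Remark 6.4. Then find the least of the forms $\pi_z+D(z,v)$, and add the inequalities saying that it is least.

To evaluate πD at a point, run Dijkstra's algorithm inside the blocks with initial labels π. Then cap the labels in each block U at $\Delta_U+\min_{z\in U}\pi_z$. ∎

### 6.3. Making the tables ready

The table $D_q$ is trivially ready. For i = q − 1, …, 0, we process $D_{i,0},\dots,D_{i,q},D_i$ in this order.

**Proposition 6.7** *If all earlier tables are ready, any line of the next table can be resolved in $\ell^{O(1)}$ units.*

*Proof:* Consider row u, and let U be the block of u at level i. Let W be the weight matrix of G[U], with zeros on the diagonal. Multiplying a vector of forms by W takes one step. Let $e_u$ be the vector with 0 at u and ∞ elsewhere, and put $Y=D_{i+1}$. There are three cases.

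*The table $D_{i,0}$.* The finite entries of $e_uY(WY)^4$ are weights of walks in G[U]. By Proposition 6.2(i), these walks include all paths of weight less than $\theta_U$. So the row is this vector capped at $\theta_U$. We obtain it by five uses of Proposition 6.6.

*The table $D_{i,j+1}$.* Put $D=D_{i,j}$ and $\Delta=2^j\theta_U$. On P, the entry $D_{i,j+1}(u,v)$ is the minimum of 2Δ and the numbers

$$D(u,z)+W(z,z')+D(z',v)\qquad\text{with } D(u,z)<\Delta,\ D(z',v)<\Delta.\tag{3}$$

Indeed, each of these numbers is the weight of a walk. Conversely, on a path of weight less than 2Δ, let z be the last vertex whose prefix weighs less than Δ. Let z′ be the next vertex, or z′ = v if z = v. The suffix from z′ then weighs less than Δ.

To certify entry v, resolve and certify row u and column v of D. In the interior of the resulting cone, each of their forms is either identically Δ or strictly less than Δ. So (3) is one fixed list of O(n) forms there. Comparisons certify the entry in the interior, and by continuity on the cone. Proposition 5.5 now gives the whole row.

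*The table $D_i$.* If $\theta_U=\infty$, the row is that of $D_{i,0}$. Otherwise, let $[\cdot]_X$ replace the entries outside X by ∞. By Proposition 6.2(ii), $D_{i,q}$ gives the true distances in G[U] between vertices of X. A shortest path either lies in $U_0$, or can be split at its first and last vertices in X. Hence the row is the entrywise minimum of

$$e_uY\qquad\text{and}\qquad \big[\,[e_uYW]_X\,D_{i,q}\big]_X\,WY .$$

Proposition 6.6 applies again. ∎

### 6.4. Complexity

*Proof of Theorem 6.1:* To make the next table ready, apply Proposition 5.5 to all the entries in the pivots' lines. One entry is certified by resolving its whole line, using Proposition 6.7 and Remark 6.4. All these entries can be evaluated at a point by $r\ell^{O(1)}$ runs of Dijkstra's algorithm. So a table costs $\ell^{O(1)}$ units.

This cost does not accumulate from table to table, because Proposition 6.5 uses only the stored pivot lines. There are O(ℓ²) tables. Finally, Proposition 6.5 gives the required row of $D_0$.

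Thus a call makes $\ell^{O(1)}$ steps and $\ell^{O(1)}$ recursive calls, each on at most n/r vertices. When n < r, the sets Z are empty and there are no recursive calls. The depth is O(log n / log r) = O(t). ∎

**Corollary 6.8** *Suppose the edge weights of a graph of size s are arbitrary forms, and P is a known cone with N inequalities. In $\ell^{O(t)}$ steps of size r(s + N), we can do one of the following:*

*i. find a simple cycle which is negative at some interior point of P;*

*ii. resolve the distances from a given vertex, certify them by O(s) inequalities, and find shortest paths.*

*Proof:* Find a frame in P, and run the scalar routine at each $p_j$. A cycle negative at $p_j$ is also negative at nearby interior points.

Otherwise we have potentials $\pi^1,\dots,\pi^k$. The reduced weight of an edge under $\sum_j\beta_j\pi^j$ is a nonnegative combination of the $\beta_j$. It is therefore nonnegative on Ω. Apply Theorem 6.1 to the reduced weights and undo the reduction.

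The distances are certified as in Remark 6.4. The edges whose inequalities are identities contain a shortest path tree. ∎

## 7. Algorithm for parametric negative cycles

We now prove Proposition 4.1. Let G be the given graph, with degrees at most 3 and no loops. Let n be its number of vertices and w its edge forms.

The algorithm records the outcomes of its own comparisons, and the inequalities returned by Proposition 5.7 and Corollary 6.8. Let P be the known cone that they define. At every interior point of P the comparisons have the same outcomes, and the resolved distances are correct. We may therefore argue about numbers at an arbitrary interior point of P, and all assertions below are meant in this sense.

First find the signs of the edge forms, and let $M=\sum_e|w_e|$. Put

$$q=\lceil\log_{4/3}n\rceil,\qquad \gamma=\frac1{2q},\qquad \epsilon=\frac1{2n^2}.$$

Let h = O(ℓ²) be an integer with $(1+\gamma)^h>|E|$.

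We keep a set T of *marked* edges such that G − T has no negative cycle. Initially T = E. A *phase* either finds a negative closed walk, or replaces T by a subset T′ of at most half the size. When T is empty, we are done.

During a phase we keep the set T′, initially empty, and a partition of the vertices into *clusters*, initially {V}. They satisfy:

(∗) Every negative simple cycle of G − T′ lies inside a cluster.

A phase consists of q *rounds*. Each round splits every cluster U with |U| ≥ 2 into clusters of size at most 3|U|/4, and adds at most γ|T| edges to T′. At the end all clusters are singletons. Then G − T′ has no negative cycle, and |T′| ≤ |T|/2.

### 7.1. One round

We describe the round for one cluster U. Let H = G[U] − T′. Let $\operatorname{dist}^j(u,v)$ be the least weight of a walk in H with at most j marked edges, and put

$$\rho(u,v)=\operatorname{dist}^h(u,v)+\operatorname{dist}^h(v,u).$$

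The function $\operatorname{dist}^j$ is a distance in a graph made of j + 1 copies of H − T. In that graph, the marked edges lead from each copy to the next, and a zero-weight edge joins each vertex to its next copy. It has no negative cycle, so Corollary 6.8 resolves its distances.

**Algorithm 7.1** [splitting a cluster]

*Step 1.* Draw σ = O(kℓ²) random *centers*, forming a 2-net for the sets $\{z\in U:\rho(v,z)<\tau\}$. For each center x, resolve $\operatorname{dist}^h(x,\cdot)$, $\operatorname{dist}^h(\cdot,x)$ and $\operatorname{dist}^{(2h+1)\sigma}(x,x)$. If the last is negative, return the corresponding closed walk.

*Step 2.* For v ∈ U let $F_v=\min(M,\min_x\rho(v,x))$, where x ranges over the centers. Put $F_e=F_v$ if e is a marked edge with tail v, and $F_e=0$ if e is unmarked. Apply Corollary 6.8 to H with weights w + F and an added source. Let $s_e\ge0$ be the resulting reduced weights.

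*Step 3.* Apply Proposition 5.7 to the forms $s_e$ and $F_e$, with δ = ε/2. Then apply Corollary 6.8 to H with weights w + εF and an added source. If it finds a cycle, return that cycle. Otherwise we have distances π with

$$w'_{uv}:=w_{uv}+\pi_u-\pi_v\ \ge\ -\epsilon F_u$$

for every edge (u,v) of H.

*Step 4.* Sort all the forms $w'_e$ and $F_v/2n$ together. Put U′ = U, and repeat the following while U′ is nonempty.

i. Let v ∈ U′ have the largest $F_v$. If $F_v=0$, make each vertex of U′ a cluster and stop.

ii. Call an edge of G[U′] − T′ *light* if $w'_e\le F_v/2n$. Let $O_j$ be the set of vertices reached from v by paths of light edges, at most j of them marked. Let $\mu_j$ be the number of light marked edges with tail in $O_j$, and put $\mu_{-1}=0$. The *forward search* ends with the set $O_j$ for the first j ≥ 0 such that $\mu_j\le(1+\gamma)\mu_{j-1}$. The *backward search* is the same with the edges reversed.

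iii. Run the two searches alternately, scanning one vertex at a time, until one of them ends. Make its set a new cluster and remove it from U′. For a forward search, add to T′ the light edges leaving the set. For a backward search, add the light edges entering it.

### 7.2. Correctness

If Step 1 does not return, then $\rho(v,x)\ge\operatorname{dist}^{2h}(x,x)\ge0$ for every center x. So all the $F_v$ are nonnegative.

**Proposition 7.2** *In Step 2, the weights w + F give no negative cycle in H.*

*Proof:* Let C be a simple cycle. If C has no marked edge, then w(C) ≥ 0. If some edge of C has $F_e=M$, then w(C) + F(C) ≥ 0 by the definition of M.

Otherwise, let $v_1,\dots,v_a$ be the tails of its marked edges in cyclic order. Choose centers $x_i$ with $F_{v_i}=\rho(v_i,x_i)$. The segment $C_i$ of C from $v_i$ to $v_{i+1}$ has exactly one marked edge. Therefore

$$w(C)+F(C)=\sum_i\big(\operatorname{dist}^h(x_i,v_i)+w(C_i)+\operatorname{dist}^h(v_{i+1},x_{i+1})\big)\ \ge\ \sum_i\operatorname{dist}^{2h+1}(x_i,x_{i+1}).$$

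The closed sequence $x_1,\dots,x_a$ decomposes into closed sequences without repetitions, each of at most σ centers. Each of these contributes at least $\operatorname{dist}^{(2h+1)\sigma}(x,x)$ for one of its centers x. By Step 1 this is nonnegative. ∎

**Proposition 7.3** *A cycle C returned in Step 3 has negative weight w(C) throughout Ω.*

*Proof:* At some interior point of P we have w(C) + εF(C) < 0. Since s(C) = w(C) + F(C), this says that

$$0\le s(C)<(1-\epsilon)F(C)$$

at that point. In particular, the form F(C) is not zero, and so it is positive throughout the interior of P. By Proposition 5.7, s(C) ≤ (1 − ε/2)F(C) throughout the interior. Thus w(C) ≤ −εF(C)/2 < 0 there. ∎

**Proposition 7.4** *Step 4 preserves (∗) and creates clusters of size at most 3|U|/4. It adds to T′ only marked edges, and their number is at most γ times the number of marked edges of H.*

*Proof:* We show that (∗) holds after each iteration, with U′ counted as a cluster. By the choice of v, every edge of G[U′] − T′ has $w'_e\ge-\epsilon F_v$. If $F_v=0$, this graph has no negative cycle.

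Suppose $F_v>0$. A simple cycle in this graph containing an edge that is not light has weight greater than $F_v/2n-n\epsilon F_v=0$. So its negative simple cycles consist of light edges. After iii, no light edge leaves the new cluster, or none enters it. Hence each remaining negative simple cycle lies inside the new cluster or avoids it.

Next we bound the size. Each search ends with j ≤ h, since otherwise $\mu_h\ge(1+\gamma)^h>|E|$. Let O and O′ be the sets with which the two searches would end. For z ∈ O ∩ O′ there are simple light paths from v to z and back, each with at most h marked edges. Each has w′-weight less than $F_v/2$. The potential cancels on the round trip, so $\rho(v,z)<F_v$.

The set $\{z\in U:\rho(v,z)<F_v\}$ contains no center, so it has at most |U|/2 vertices. It follows that |O| + |O′| ≤ 3|U|/2. The search that ends first has the smaller set, whose size is at most 3|U|/4.

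Finally, a light edge leaving $O_j$ must be marked, and its tail must lie outside $O_{j-1}$. There are at most $\mu_j-\mu_{j-1}\le\gamma\mu_{j-1}$ such edges. Charge them to the marked edges counted by $\mu_{j-1}$. Those edges lie inside the new cluster, so they are not charged again in this round. The backward case is symmetric. ∎

### 7.3. Complexity

*Proof of Proposition 4.1:* Correctness follows from Propositions 7.2–7.4. There are O(ℓ²) rounds in all.

In a round, all clusters are treated together, on the disjoint union of their graphs. In Step 1, an added source is joined to the i-th center of every cluster, for each i in turn. So a round makes $\ell^{O(1)}$ uses of Corollaries 5.6 and 6.8 and Proposition 5.7. The graphs involved, and the list defining P, have size $n\ell^{O(1)}$.

After the sorting, Step 4 makes no queries. Since degrees are bounded, each iteration takes time proportional to the size of the cluster it removes. The total is $\ell^{O(t)}$ steps of size rs, where s is the size of the given graph. ∎

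The next proposition completes the proof of Theorem 1.2.

**Proposition 7.5** *If the input has length L, all numbers formed outside the scalar routine have length $d^{O(d)}L^{O(1)}=L^{O(1)}$.*

*Proof:* Consider one call of Proposition 4.3. Suppose its edge forms have a common denominator, and all numerators and denominators have at most B ≥ ℓ bits.

Every round of Section 7 starts afresh from the weights w. Its forms are combinations of these with rational coefficients of O(ℓ) bits. A resolved function equals one of its pieces, so the resolving form carries no trace of the frames used to find it. The recursion of Section 6 passes its edge forms down unchanged, and each table entry is a path weight or a cap.

Lengths therefore grow only through frames. A frame is computed from extreme rays and products of at most k matrices, so it multiplies lengths by $k^{O(1)}$. Frames depend on one another to depth at most four:

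1. the frame of Corollary 6.8;
2. the frame in the certificate of Proposition 6.5;
3. the frame of the application of Proposition 5.5 which uses that certificate;
4. the frame inside a batch of comparisons.

Hence the queries, and the edge forms on the queried hyperplanes, have $(d+1)^{O(1)}B$ bits. The recursion on the dimension has depth at most d, and $d^{O(d)}=m^{O(1)}$. Recursive calls in Algorithm 4.4 use the original vectors. ∎

## 8. A faster parallel algorithm

In this section constants depend on d and ε, and processors may read concurrently. We use the multidimensional search theorem ([19]; see [6, Theorem 10.7]). It locates an unknown point relative to half of N given hyperplanes in fixed dimension, with O(1) queries and O(log N) time on N processors. To this we add the familiar device of looking ahead in a binary search.

*Proof of Theorem 1.3:* In Proposition 4.3, take φ = 0 and replace Proposition 4.1 by repeated squaring of the weight matrix. We carry along the vector value of each walk. A negative closed walk appears as a negative diagonal entry.

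Each of the O(log n) squarings computes minima of O(n³ + m) forms in all. Pair the candidates for each minimum, apply the search theorem, and discard the losers. This finishes one squaring in O(log n) iterations. As in [6], the test thus makes O(log² n) queries, with O(log n) time between consecutive ones.

Let b = ⌈δ log n⌉, for a small constant δ > 0. Simulate the next b queries under all $2^b$ sequences of answers, stopping each simulation at its time bound. This takes O(log² n) time and produces fewer than $2^b$ hyperplanes. Solve the recursive problems for all of them in parallel, and add all the returned sets to $\mathcal C$.

If one of these problems is feasible, or if Γ is now empty, we are done. Otherwise Γ avoids all the hyperplanes, and any point of Γ selects the correct simulation. We have $|\mathcal C|=n^{O(\delta)}$. So a point of Γ can be found in O(log n) time on $n^{O(\delta)}$ processors, by trying all subsystems of at most d constraints.

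Let $R_p$ be the time on a flat of dimension p. Then

$$R_0=O(\log^2n),\qquad R_p=O(\log n)\,(R_{p-1}+\log^2n).$$

Hence $R_{d-1}=O(\log^{d+1}n)$. The number of processors is $O((n^3+m)n^{O(\delta)})$, and we choose δ so that the last factor is at most $n^\varepsilon$.

Algorithm 4.4 has at most d + 1 levels, and its flats have dimension d − 1. The components of a level are treated in parallel. Its other operations take O(log² n) time by repeated squaring. ∎

## 9. Discussion

Proposition 4.3 optimizes as well as tests feasibility. For example, with a fixed number of parameters, maximizing the minimum cycle-mean is Problem 4.2 with one additional variable, which is subtracted from every edge weight. It therefore takes $m^{1+o(1)}$ expected time.

Several questions remain open. The algorithm of Theorem 1.2 is randomized, and we do not know a deterministic counterpart. Its overhead is not polylogarithmic, even apart from the scalar routine. It gives no bound when d exceeds log m / log log m. Finally, Theorems 1.2 and 1.3 concern different algorithms, and we do not obtain almost-linear work and polylogarithmic depth together.
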